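\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}_z}
\newcommand{\mC}{\bm{C}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mW}{\bm{W}}
\newcommand{\post}{\rho_{\mathrm{pos}}}
\newcommand{\cpost}{c_{\mathrm{pos}}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\trace}{trace}

\title{SHARP AND EVIDENCE-FREE ERROR BOUNDS\\ FOR MCMC WITH ACTIVE SUBSPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active subspaces lower the cost of Markov chain Monte Carlo (MCMC) in Bayesian inverse problems by confining the chain to a few directions. The price is a bias. Constantine, Kent, and Bui-Thanh bounded this bias in the Hellinger distance using prior-averaged gradients, with a constant that is exponential in the mean data misfit. Later bounds avoid such constants by averaging over the exact posterior, which is the density one set out to approximate. We first find the best possible constant in the prior-averaged bound. We then show that, for a Gaussian prior and a convex misfit, the constant can be replaced by $1/2$ if the gradients are averaged over the \emph{approximate} posterior, that is, over the output of the reduced chain. More precisely, the Kullback--Leibler error is at most half the average conditional variance of the misfit, and it is at least that amount divided by the largest posterior curvature in the inactive directions. The gradient bound extends to bounded perturbations of strongly log-concave posteriors, which may be multimodal, with a constant independent of the evidence and the dimension. Examples show that neither the change of averaging density nor the shape hypothesis can be dropped.
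\end{abstract}

\section{Introduction}
\label{sec:intro}

In many Bayesian inverse problems the parameters are numerous, each likelihood evaluation is expensive, and the data inform only a few directions. Subspace methods exploit this structure. They run a Markov chain on the informed directions and draw the remaining coordinates from the prior. The resulting samples follow an approximation of the posterior, so the user needs to know how large the error is.

Constantine, Kent, and Bui-Thanh~\cite{CKB} choose the subspace from the prior average of $\nabla f\,\nabla f^T$, where $f\geq0$ is the data misfit. They replace $f$ by its conditional mean given the $n$ active variables. Their main result~\cite[Theorem 3.1]{CKB} bounds the Hellinger distance between the posterior $\post$ and the approximation $\pi$ by the discarded eigenvalues,
\begin{equation}
\label{eq:old}
H(\post,\pi)\leq L\,C\,(\lambda_{n+1}+\cdots+\lambda_m)^{1/2},
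\qquad
L^2=\frac18\,\cpost^{-1/2}\exp\Big(\frac12\int f\rho\,dx\Big).
\end{equation}
Here $\rho$ is the prior, $C$ is a Poincar\'e constant, and $\cpost=\int e^{-f}\rho\,dx$ is the evidence. Three companion bounds allow for Monte Carlo averaging and estimated eigenvectors. The constant $L$ is enormous when the data are informative. Cui and Tong~\cite[Theorem 2.6]{CT} bound the same error without the exponential factor, but the evidence remains and the exponent on the eigenvalue sum falls to $1/4$.

Zahm, et al.~\cite{ZCLSM} remove the evidence by averaging the gradients over the posterior and by averaging the likelihood instead of the misfit. Their approach has been extended to the Hellinger distance~\cite{CT} and to $\alpha$-divergences~\cite{LMZ}. It has been sharpened, with accompanying lower bounds, through dimensional functional inequalities~\cite{LCLMZ}. For fixed data, these bounds involve expectations under the exact posterior. Data-free versions~\cite{CZ} need only prior samples, but they control the error on average over the data. Averages under cheaper approximations of the posterior are used in practice~\cite{lazy}, and tempered averages are studied in~\cite{BD}. We know of no earlier evidence-free bound in which the inactive gradient is averaged under the reduced density alone.

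We prove three results. Theorem~\ref{thm:prior} works in the setting of~\cite{CKB} and replaces $L$ in all four bounds by $(8\cpost)^{-1/2}$, which is the best possible constant in \eqref{eq:old}. Theorem~\ref{thm:main}, our main result, removes the evidence when the prior is Gaussian and the posterior is strongly log-concave. It needs only samples from the reduced density, it has a gradient-free form, and that form comes with a matching lower bound. Theorem~\ref{thm:pert} carries the gradient bound beyond log-concavity.

Section~\ref{sec:as} fixes notation, and section~\ref{sec:post} states the theorems. Section~\ref{sec:mcmc} relates them to the Markov chain. Section~\ref{sec:examples} compares the bounds and tests their hypotheses on explicit models, and section~\ref{sec:conclusion} discusses limitations. The proofs are in the appendices.

\section{Active subspaces}
\label{sec:as}

Let $\rho$ be a probability density on $\R^m$. Let $f:\R^m\to[0,\infty)$ be continuously differentiable with $\int\|\nabla f\|^2\rho\,dx<\infty$. Following~\cite{CDW,CKB}, write
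\begin{equation}
\mC=\int\nabla f\,\nabla f^T\rho\,dx=\mW\Lambda\mW^T,
\qquad \lambda_1\geq\cdots\geq\lambda_m,
\end{equation}
and let $\mW_1$ contain the first $n$ eigenvectors $w_1,\dots,w_n$.

\subsection{Exact and estimated subspaces}

To treat exact and estimated eigenvectors together, fix any orthogonal matrix $\mU=[\,\mU_1\;\;\mU_2\,]$, where $\mU_1$ has $n$ columns. Put $y=\mU_1^Tx$ and $z=\mU_2^Tx$, and write $f(y,z)$ for $f(x)$. The subspace error is $\varepsilon=\|\mW_1\mW_1^T-\mU_1\mU_1^T\|$. For $i\leq n$, the vector $\mU_2^Tw_i=\mU_2^T(\mW_1\mW_1^T-\mU_1\mU_1^T)w_i$ has norm at most $\varepsilon$. Hence
\begin{equation}
\label{eq:tau}
\tau:=\trace(\mU_2^T\mC\mU_2)=\sum_{i=1}^m\lambda_i\|\mU_2^Tw_i\|^2
\leq\varepsilon^2(\lambda_1+\cdots+\lambda_n)+(\lambda_{n+1}+\cdots+\lambda_m),
\end{equation}
with equality when $\varepsilon=0$.

\subsection{Averaging over the inactive variables}

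Let $\Ez$ denote integration against the conditional density $\rho(z|y)$, and define
\begin{equation}
g(y)=\Ez f,\qquad s(y)=\Ez(f-g)^2,\qquad r(y)=\Ez\|\nabla_zf\|^2.
\end{equation}
We assume the Poincar\'e inequality on which \eqref{eq:old} rests,
\begin{equation}
\label{eq:poincare}
s(y)\leq C^2\,r(y)\quad\text{for almost every }y.
\end{equation}
It holds with $C=1$ for the standard Gaussian; see~\cite{TWW} for other densities.

The Monte Carlo version of $g$ is $\hat g(y)=M^{-1}\sum_{i=1}^Mf(y,z_i)$, where for each $y$ the $z_i$ are independent draws from $\rho(z|y)$. The draws at different $y$ may be coupled in any jointly measurable way. We write $\E$ for the expectation over these draws. We also need
\begin{equation}
\label{eq:gM}
g_M(y)=-M\log\Ez e^{-f/M}\quad(1\leq M<\infty),\qquad g_\infty=g.
\end{equation}
By Jensen's inequality, $g_M$ is nondecreasing in the real parameter $M$, and $0\leq g_1\leq g_M\leq g$. For integer $M$, independence gives
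\begin{equation}
\label{eq:unbiased}
\E\,e^{-\hat g(y)}=e^{-g_M(y)}.
\end{equation}

\section{Approximating the posterior}
\label{sec:post}

From now on $\rho$ is the prior and $f$ is the negative log-likelihood. The standard example is $f(x)=\|\mathbf d-\mathbf m(x)\|^2/(2\sigma^2)$, with fixed data $\mathbf d$ and forward model $\mathbf m$, but we do not need this form. The posterior and its approximations are
\begin{equation}
\post=\frac{e^{-f}\rho}{\cpost},\qquad
\pi_M=\frac{e^{-g_M}\rho}{c_M},\qquad
\hat\pi=\frac{e^{-\hat g}\rho}{\hat c},
\end{equation}
where the denominators are normalizing constants. We write $\pi=\pi_\infty$.

The four approximations of~\cite{CKB} are $\pi$ and $\hat\pi$, each with exact or estimated eigenvectors. Since $\hat\pi$ is random, we measure its error in mean square; compare~\cite{TP}. The density $\pi_M$ appears in~\cite{LMZ} as the best approximation in the $\alpha$-divergence with $\alpha=1/M$. We will see in section~\ref{sec:mcmc} that it is also the density sampled by the Markov chain. We measure errors by
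\[
H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2\,dx,\qquad
\KL pq=\int p\log\frac pq\,dx.
\]

\subsection{Integrating against the prior}

\begin{theorem}
\label{thm:prior}
Assume \eqref{eq:poincare}. Let $\tau$ be as in \eqref{eq:tau}, and put $L_*=(8\cpost)^{-1/2}$. Then
\begin{align}
H(\post,\pi_M)&\leq L_*\,C\,\tau^{1/2}, &&1\leq M\leq\infty,\label{eq:p1}\\
\big(\E\,H^2(\post,\hat\pi)\big)^{1/2}&\leq L_*\,C\,(1+M^{-1})^{1/2}\,\tau^{1/2}, &&M=1,2,\dots.\label{eq:p2}
\end{align}
For each $M$ and each value of $\cpost$ in $(0,1)$, no smaller number can replace $L_*$ in \eqref{eq:p1}. This is so even for a standard Gaussian prior with $m=2$, $n=1$, and $\varepsilon=0$.
\end{theorem}

The proof is in Appendix~\ref{app:prior}. The old and new constants are related by
\[
L=L_*\exp\big(\tfrac14\KL\rho\post\big).
\]
Thus, in view of \eqref{eq:tau}, the theorem improves each of the four bounds in~\cite[Theorem 3.1]{CKB} by at least this exponential factor.

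The order $\cpost^{-1/2}$ occurs in posterior stability estimates~\cite{CL}. For $M=1$ and $M=2$, the bound \eqref{eq:p1} is known with $\sqrt2\,L_*$ in place of $L_*$~\cite[Remark 2.5]{CT}. For $M=2$, it follows to first order in $\tau$ from~\cite{LMZ}. What is new is the exact constant and its validity for every $M$.

\subsection{Integrating against the approximate posterior}

Theorem~\ref{thm:prior} shows that the evidence cannot be removed while the gradients are averaged over the prior. We therefore average over $\pi_M$. For the rest of this section $\rho$ is the standard Gaussian. Define
\begin{equation}
V_M=\int(f-g)^2\,\pi_M\,dx,\qquad
\mC_M=\int\nabla f\,\nabla f^T\pi_M\,dx,\qquad
\tau_M=\trace(\mU_2^T\mC_M\mU_2).
\end{equation}
The number $\tau_M$ is the sum of the eigenvalues of the inactive block of $\mC_M$. Under $\pi_M$, the variables $z$ are standard Gaussian and independent of $y$. Therefore
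\[
V_M=\int s\,\pi_M\,dx\;\leq\;\int r\,\pi_M\,dx=\tau_M<\infty.
\]
Our shape hypothesis is that, for some $\kappa\in(0,1]$,
\begin{equation}
\label{eq:shape}
f(x)+\frac12\|x\|^2-\frac\kappa2\|z\|^2\quad\text{is convex on }\R^m.
\end{equation}
It holds for every subspace if the posterior is $\kappa$-strongly log-concave. In particular, it holds with $\kappa=1$ if $f$ is convex, as in linear inverse problems and logistic regression.

\begin{theorem}
\label{thm:main}
Let $\rho$ be the standard Gaussian, and let $1\leq M\leq\infty$.

{\rm(i)} If \eqref{eq:shape} holds, then
\begin{equation}
\label{eq:upper}
2H^2(\post,\pi_M)\;\leq\;\KL{\pi_M}{\post}\;\leq\;\frac{V_M}{2\kappa}\;\leq\;\frac{\tau_M}{2\kappa},
\end{equation}
and, for integer $M$,
\begin{equation}
\label{eq:upperhat}
2\,\E\,H^2(\post,\hat\pi)\;\leq\;(1+M^{-1})\,\frac{V_\infty}{2\kappa}.
\end{equation}

{\rm(ii)} If $\bar\kappa\geq1$ and $f(x)+\frac12\|x\|^2-\frac{\bar\kappa}2\|z\|^2$ is concave in $z$ for each $y$, then
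\begin{equation}
\label{eq:lower}
\KL{\pi_M}{\post}\;\geq\;\frac{V_M}{2\bar\kappa}.
\end{equation}
\end{theorem}

For a convex misfit, \eqref{eq:upper} gives $H(\post,\pi_M)\leq\frac12\tau_M^{1/2}$. This has the form of \eqref{eq:old} with $1/2$ in place of $LC$, for any subspace and any $M$. If in addition $\nabla_z^2f\preceq\delta\bm I$, then
\begin{equation}
\label{eq:sandwich}
\frac{V_M}{2(1+\delta)}\;\leq\;\KL{\pi_M}{\post}\;\leq\;\frac{V_M}2.
\end{equation}
Only the curvature in the inactive directions enters. When that curvature is small, $V_M/2$ is nearly the exact error, however sharply the data constrain $y$.

The logarithmic Sobolev inequality for the posterior also bounds $\KL\pi\post$ by an average under $\pi$, namely $\frac12\int\|\nabla(f-g)\|^2\pi\,dx$ for convex $f$. That average includes the active derivatives. For $f=\frac12(ay+bz)^2$ it exceeds $a^2b^2/2$, whereas $V_\infty=a^2b^2/(1+a^2)+b^4/2$ stays bounded as $a\to\infty$.

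The number $V_\infty$ is the variance of $\log(\pi/\post)$ under $\pi$. Half this variance is a familiar approximation of the divergence for transport maps~\cite{EM} and Laplace approximations~\cite{Dehaene}. When $n=0$ and $\kappa=1$, so that $\pi$ is the prior, the middle inequality of \eqref{eq:upper} is due to Chen~\cite[Theorem 2]{Chen}. Our proof, in Appendix~\ref{app:main}, adapts Chen's stochastic control argument. The added difficulty for $n\geq1$ is that $\pi_M$ has the wrong marginal in $y$, so it might overlook the values of $y$ at which the approximation fails. Convexity in $y$ and a reparametrization of $M$, taken jointly, rules this out.

The next theorem allows posteriors that are not log-concave.

\begin{theorem}
\label{thm:pert}
Let $\rho$ be the standard Gaussian. Suppose that $0\leq f-f^0\leq\omega$ for some $\omega\geq1$, where $f^0$ is continuously differentiable, has a square-integrable gradient, and satisfies \eqref{eq:shape}. Then, for $1\leq M\leq\infty$,
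\begin{equation}
\label{eq:pert}
2H^2(\post,\pi_M)\;\leq\;\KL{\pi_M}{\post}\;\leq\;\frac5\kappa\,e^{16\omega/\kappa}\,\tau_M.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:pert}. Both $\pi_M$ and $\tau_M$ are built from $f$ itself, and there is no additive term in $\omega$. The bimodal two-parameter model of~\cite{CKB} satisfies the hypothesis. There $\mathbf m$ is a nonnegative quadratic form, and one can take $f^0=(\mathbf m-\mathbf d)_+^2/(2\sigma^2)$. Section~\ref{sec:needed} shows that exponential growth in $\omega$ is unavoidable.

\subsection{Linear forward model}

For a linear forward model, Theorem~\ref{thm:main} gives a bound in terms of the original eigenvalues. The misfit is a convex quadratic, so $\nabla_zf=\bm Jx+b$ for some matrix $\bm J$ and vector $b$. Then $\tau=\|\bm J\|_F^2+\|b\|^2$. The function $g_M$ is also a convex quadratic. Hence $\pi_M$ is Gaussian, with some mean $\mu$ and with covariance at most $\bm I$. By the Cauchy--Schwarz inequality,
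\[
\tau_M\leq\|\bm J\|_F^2+\|\bm J\mu+b\|^2\leq(2+\|\mu\|^2)\,\tau.
\]
With exact eigenvectors, we conclude that
\begin{equation}
H(\post,\pi_M)\leq\tfrac12\,(2+\|\mu\|^2)^{1/2}\,(\lambda_{n+1}+\cdots+\lambda_m)^{1/2}.
\end{equation}
This holds for every $n$, including $n$ below the rank of the forward model.

\section{MCMC on the active variables}
\label{sec:mcmc}

Algorithm 1 of~\cite{CKB} draws $y'$ from a symmetric proposal $q(y'|y)$ and computes $\hat g(y')$ from $M$ new inactive samples. It accepts the move with probability
\begin{equation}
\label{eq:accept}
\min\Big(1,\;\frac{e^{-\hat g(y')}\rho(y')}{e^{-\hat g(y)}\rho(y)}\Big).
\end{equation}
We consider the version that stores $\hat g(y)$ until a move is accepted. Schuster, Constantine, and Sullivan~\cite{SCS} report that the original implementation recomputes this value at each step. This section does not cover that variant.

The pseudo-marginal argument of Andrieu and Roberts~\cite{AR} identifies the stationary density. On the extended state $(y,z_1,\dots,z_M)$, consider the target proportional to
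\[
\rho(y)\prod_{i=1}^Me^{-f(y,z_i)/M}\rho(z_i|y)
\]
and the proposal $q(y'|y)\prod_i\rho(z_i'|y')$. The Metropolis--Hastings acceptance probability is exactly \eqref{eq:accept}, so this target is invariant. By \eqref{eq:gM}, its $y$-marginal is proportional to $e^{-g_M(y)}\rho(y)$. The algorithm completes each state $y_k$ with $P$ fresh draws $z_{k,\ell}$ from $\rho(z|y_k)$. In stationarity, the completed points $x_{k,\ell}=\mU_1y_k+\mU_2z_{k,\ell}$ therefore have density $\pi_M$.

The bounds of Theorems~\ref{thm:main} and~\ref{thm:pert} can now be estimated from the output. Let $P\geq2$, and let $\bar f_k$ be the average of $f(x_{k,\ell})$ over $\ell$. In stationarity,
\begin{equation}
\label{eq:estimators}
\frac1{P-1}\sum_{\ell=1}^P\big(f(x_{k,\ell})-\bar f_k\big)^2
\qquad\text{and}\qquad
\frac1P\sum_{\ell=1}^P\|\mU_2^T\nabla f(x_{k,\ell})\|^2
\end{equation}
are unbiased for $V_M$ and $\tau_M$, respectively. Neither involves importance weights or normalizing constants. The first costs $P$ forward solves per state used and needs no gradients.

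\section{Examples}
\label{sec:examples}

In each example the prior is the standard Gaussian.

\subsection{Three-parameter model}

Let $y\in\R^2$, $z\in\R$, and $f=\frac12(a\|y\|^2+bz^2)$ with $a>b>0$. Then $\mC=\operatorname{diag}(a^2,a^2,b^2)$, and $\pi_M=\pi$ for all $M$. Gaussian integration gives
\[
\cpost=\frac1{(1+a)\sqrt{1+b}},\qquad V_M=\frac{b^2}2,\qquad
\KL\pi\post=\frac{b-\log(1+b)}2.
\]
Letting $b\to0$ shows that the constant $1/2$ in \eqref{eq:sandwich} is optimal. For $a=99$ and $b=0.1$, the bounds on $H(\post,\pi)$ take the following rounded values.
\begin{center}
\begin{tabular}{c|c|c|c|c}
\eqref{eq:old} & \cite[Theorem 2.6]{CT} & Theorem~\ref{thm:prior} & Theorem~\ref{thm:main} & True distance\\ \hline
$6.4\times10^9$ & $0.60$ & $0.36$ & $0.035$ & $0.024$
\end{tabular}
\end{center}
The divergence is $0.00234$, and \eqref{eq:sandwich} places it between $0.00227$ and $0.00250$.

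\subsection{Convexity does not rescue the prior average}

Let $f=(1+a^2y^2+z^2)^{1/2}$ on $\R^2$, which is convex. By symmetry, $\mC$ is diagonal. As $a\to\infty$, its first entry diverges and its second entry $\int z^2f^{-2}\rho\,dx$ tends to zero. So $y$ is the active variable and $\lambda_2\to0$.

Substituting $w=ay$ shows that the posterior marginal of $z$ converges to the density proportional to
\[
\rho(z)\int\exp\big(-(1+w^2+z^2)^{1/2}\big)\,dw.
\]
This differs from $\rho(z)$, which is the marginal under $\pi_M$. Hence $H(\post,\pi_M)$ stays away from zero. No constant multiple of $\tau$ can replace $\tau_M$ in \eqref{eq:upper}.

\subsection{A shape hypothesis is needed}
\label{sec:needed}

Let $f=1+\omega\,(1-\chi_1(y)\chi_2(z))$ on $\R^2$, where $\chi_1$ and $\chi_2$ are smooth with values in $[0,1]$. Let $\chi_1$ be supported in an interval $J$ of prior mass $2e^{-\omega}$ and equal one on a subinterval of prior mass $e^{-\omega}$. Let $\chi_2$ vanish for $z\leq0$, equal one for $z\geq1$, and satisfy $|\chi_2'|\leq2$. Theorem~\ref{thm:pert} applies with $f^0=1$ and $\kappa=1$.

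Since $1+\omega/2\leq g\leq1+\omega$, we have $\pi\leq e^{\omega/2}\rho$. So $\pi$ gives the event $\{y\in J\}$ probability at most $2e^{-\omega/2}$, and $\tau_\infty\leq8\omega^2e^{-\omega/2}$. The posterior odds of the same event are at least the Gaussian probability of $\{z\geq1\}$. Thus $H(\post,\pi)$ stays away from zero as $\omega\to\infty$. Any valid constant in \eqref{eq:pert} must grow at least like $e^{\omega/2}/\omega^2$. In particular, no single constant works for all misfits.

\section{Summary and conclusions}
\label{sec:conclusion}

With prior-averaged gradients, the best constant in the Hellinger bound for the active subspace posterior is $(8\cpost)^{-1/2}$. With gradients averaged over the approximation, the evidence disappears, provided the prior is Gaussian and the posterior is a bounded perturbation of a strongly log-concave density. Without the perturbation, the conditional variance of the misfit determines the Kullback--Leibler error to within the factor $\bar\kappa/\kappa$.

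Some limitations remain. Theorems~\ref{thm:main} and~\ref{thm:pert} assess a given subspace and do not say how to find the best one. Their use requires a stationary chain, and we have not analyzed the sampling error of \eqref{eq:estimators}. The lower bound concerns the divergence and not the Hellinger distance. Finally, the constant in Theorem~\ref{thm:pert} has the right type of growth in $\omega$ but is too large for numerical use. For $\kappa=1$, the best exponential rate lies between $1/2$ and $16$.

\appendix

\section{Proof of Theorem \ref{thm:prior}}
\label{app:prior}

\begin{lemma}
\label{lem:hell}
Let $f,h\geq0$ be measurable and finite. Let $p_f=e^{-f}\rho/c_f$ and $p_h=e^{-h}\rho/c_h$ be probability densities. Then
\[
H^2(p_f,p_h)\leq\frac1{8\max(c_f,c_h)}\int e^{-\min(f,h)}(f-h)^2\rho\,dx.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $a=(c_f/c_h)^{1/2}\geq1$. Put $t=e^{-|f-h|/2}\in(0,1]$. Then
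\begin{align}
2c_fH^2(p_f,p_h)
&=2c_f-2a\int e^{-(f+h)/2}\rho\,dx\notag\\
&=\int\Big(\frac{2a^2}{1+a^2}\,(e^{-f}+e^{-h})-2a\,e^{-(f+h)/2}\Big)\rho\,dx\label{eq:a1}\\
&=\int e^{-\min(f,h)}\,Q\,\rho\,dx,
\qquad Q=\frac{2a^2}{1+a^2}\,(1-at)\Big(1-\frac ta\Big).\label{eq:a2}
\end{align}
In \eqref{eq:a1} we used $c_f+c_h=c_f(1+a^2)/a^2$, and \eqref{eq:a2} factors the integrand.

If $at\geq1$, then $Q\leq0$. Otherwise $a<1/t$, so $2a^2/(1+a^2)\leq2/(1+t^2)\leq4/(1+t)^2$. Also $(1-at)(1-t/a)\leq(1-t)^2$, because $a+1/a\geq2$. In both cases,
\[
Q\leq\Big(\frac{2(1-t)}{1+t}\Big)^2=4\tanh^2\Big(\frac{|f-h|}4\Big)\leq\frac{(f-h)^2}4.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:center}
If $s(y)<\infty$ and $g_1(y)\leq t\leq g(y)$, then $\Ez\big[e^{-\min(f,t)}(f-t)^2\big]\leq s(y)$.
\end{lemma}

\begin{proof}
Put $u=f-t$. We have the pointwise inequality
\[
u+e^{-f}-e^{-t}\leq(1-e^{-f})\,u_+.
\]
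For $u\leq0$ it holds because $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$. For $u>0$ it is equivalent to $e^u-1\geq u$.

Since $\Ez e^{-f}\geq e^{-t}$, integration gives $0\leq\Ez u\leq\Ez[(1-e^{-f})u_+]$. Moreover, $\Ez(1-e^{-f})^2\leq\Ez(1-e^{-f})\leq1-e^{-t}$. The Cauchy--Schwarz inequality then gives $(\Ez u)^2\leq(1-e^{-t})\,\Ez u_+^2$. Therefore
\[
\Ez\big[e^{-\min(f,t)}u^2\big]\leq\Ez u^2-(1-e^{-t})\,\Ez u_+^2\leq\Ez u^2-(\Ez u)^2=s(y).\qedhere
\]
\end{proof}

\paragraph{The bounds.}
Apply Lemma~\ref{lem:hell} with $h=g_M$ and Lemma~\ref{lem:center} with $t=g_M(y)$. Together with \eqref{eq:poincare}, they give
\[
H^2(\post,\pi_M)\leq L_*^2\int s\,\rho\,dx\leq L_*^2C^2\int r\,\rho\,dx=L_*^2C^2\tau,
\]
which is \eqref{eq:p1}. For \eqref{eq:p2}, take $h=\hat g$ in Lemma~\ref{lem:hell}, bound the exponential by one, and use $\E\,\Ez(f-\hat g)^2=(1+M^{-1})\,s$.

\paragraph{Optimality.}
Fix $c\in(0,1)$ and $k>0$, and let $\rho$ be the standard Gaussian on $\R^2$. Choose a smooth bounded function $h(y)\geq0$ with bounded derivative that vanishes on an interval $J$ and satisfies $\int e^{-h}\rho\,dx=c$. Choose a smooth nonzero $\chi$ supported in $J$ with $|\chi|\leq1$, and put $\phi(z)=k\tanh(z/k)$. For small $\eta>0$, let
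\[
f=t_\eta\,h(y)+\eta\,\big(2k+\chi(y)\phi(z)\big).
\]
By the implicit function theorem, we can choose $t_\eta\to1$ so that $\cpost=c$. The function $f$ is smooth and positive, so it is the least-squares misfit of a smooth scalar forward model.

The matrix $\mC$ is diagonal, because $h'\chi=0$ and $\phi\phi'$ is odd. Its first entry tends to $\int(h')^2\rho\,dx>0$. For small $\eta$, the active variable is therefore $y$, and $\lambda_2=\eta^2\int\chi^2(\phi')^2\rho\,dx$.

Since $\phi$ is odd and bounded, $g_M=t_\eta h+2k\eta+O(\eta^2)$ and $\post/\pi_M=1-\eta\chi\phi+O(\eta^2)$, uniformly in $x$. For $y\in J$ we have $\pi_M/\rho\to1/c$ uniformly. Hence
\[
H^2(\post,\pi_M)=\frac{\eta^2}{8c}\int\chi^2\phi^2\rho\,dx+o(\eta^2),
\qquad
\lim_{\eta\to0}\frac{H^2(\post,\pi_M)}{\lambda_2}=\frac1{8c}\,\frac{\Ez\phi^2}{\Ez(\phi')^2}.
\]
The last quotient of expectations tends to one as $k\to\infty$. \qed

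\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Let $(B_t)_{0\leq t\leq1}$ be a standard Brownian motion in $\R^{m-n}$ with augmented filtration $\mathcal F_t$. We also use $\E$ for Brownian expectations. A \emph{drift} is a progressively measurable process $v$ with $\E|v|^2<\infty$, where $|v|^2=\int_0^1\|v_t\|^2dt$. Put $I_v=\int_0^1v_t\,dt$, and note that $\|I_v\|\leq|v|$. We use three known results.

\emph{The Bou\'e--Dupuis formula}, in the form of~\cite[Proposition 3.1]{HW}. If $F\geq0$ is measurable, $\E F(B_1)<\infty$, and $0<M<\infty$, then
\begin{equation}
\label{eq:bd}
-M\log\E\,e^{-F(B_1)/M}=\inf_v\,\E\Big[F(B_1+I_v)+\frac M2|v|^2\Big].
\end{equation}

\emph{The Clark--Ocone formula}~\cite[Section 1.3]{Nualart}. Let $F$ be continuously differentiable, with $F(B_1)$ and $\nabla F(B_1)$ square integrable. Then $F(B_1)=\E F(B_1)+\int_0^1u_t^TdB_t$, where $u_t=\E[\nabla F(B_1)\,|\,\mathcal F_t]$. Consequently, for every drift $v$,
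\begin{equation}
\label{eq:co}
\E|u|^2=\operatorname{Var}F(B_1),\qquad
\E\big[\nabla F(B_1)^TI_v\big]=\E\int_0^1u_t^Tv_t\,dt.
\end{equation}

\emph{Pr\'ekopa's theorem}~\cite{Prekopa}. If $h(y,t)$ is convex and $\mathcal B$ is a ball, then $\log\int_{\mathcal B}e^{-h(y,t)}dy$ is concave in $t$.

\medskip
Put $\theta=1-\kappa$ and $\beta_M=1/(M-\theta)$. As $M$ decreases from $\infty$ to $1$, the parameter $\beta_M$ increases from $0$ to $1/\kappa$. Define $G(y,\beta_M)=g_M(y)+\frac12\|y\|^2$.

\begin{lemma}
\label{lem:convex}
Under \eqref{eq:shape}, $s$ is locally bounded, and $G$ is finite and convex on $\R^n\times[0,1/\kappa]$. For $\beta\leq\beta'$,
\begin{equation}
\label{eq:slope}
0\leq G(y,\beta)-G(y,\beta')\leq\tfrac12(\beta'-\beta)\,s(y).
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi=f+\frac12\|y\|^2+\frac\theta2\|z\|^2$ is nonnegative and convex. It is square integrable, by the Gaussian Poincar\'e inequality for $f$. So $\Ez\Psi^2$ is convex in $y$ and finite almost everywhere. It is therefore finite everywhere and locally bounded, and so are $g$ and $s$.

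For $\beta>0$, use \eqref{eq:bd} with $M=\theta+1/\beta$ to write
\[
G(y,\beta)=\inf_v\,\E\Big[\Psi(y,B_1+I_v)+\frac\theta2\big(|v|^2-\|B_1+I_v\|^2\big)+\frac{|v|^2}{2\beta}\Big].
\]
The first term is convex in $(y,v)$. The second is convex in $v$, since its quadratic part $|v|^2-\|I_v\|^2$ is nonnegative. The third is convex in $(v,\beta)$. Minimizing over $v$ preserves joint convexity, so $G$ is convex on $\{\beta>0\}$.

Since $f\geq0$ and $\Ez f^2<\infty$, dominated convergence gives
\[
\Ez e^{-f/M}=1-\frac gM+\frac{\Ez f^2}{2M^2}+o(M^{-2}).
\]
Hence $g_M=g-s/(2M)+o(1/M)$. Thus $G(y,\cdot)$ is continuous on $[0,1/\kappa]$, with right derivative $-s(y)/2$ at zero. Continuity extends the joint convexity to $\beta=0$. Convexity in $\beta$ gives the upper bound in \eqref{eq:slope}, and monotonicity of $g_M$ gives the lower bound.
\end{proof}

The next lemma is modeled on Minkowski's first inequality for convex bodies; see~\cite{CF} for related results on log-concave functions.

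\begin{lemma}
\label{lem:mass}
Let $h:\R^n\times[0,1]\to\R$ be convex, and write $h_t=h(\cdot,t)$. Suppose that $\int e^{-h_0}dy=1$ and $h_t\geq h_0-ta$ for all $t$, where $a(y)\geq0$ is measurable and locally bounded. Then
\[
\log\int e^{-\min(h_0,h_1)}\,dy\leq\int a\,e^{-h_0}\,dy.
\]
\end{lemma}

\begin{proof}
The set $\mathcal S$ on which $h_0$ is differentiable has full measure. Define
\[
\tilde h_t(y)=\sup_{w\in\mathcal S}\big\{h_0(w)+\nabla h_0(w)^T(y-w)-t\,a(w)\big\}.
\]
This function is convex in $(y,t)$. It satisfies $\tilde h_t\leq h_0$ everywhere and $\tilde h_t\geq h_0-ta$ on $\mathcal S$.

We claim that $\tilde h_1\leq h_1$. Fix $w\in\mathcal S$ and $y\in\R^n$. For $0<t<1$, convexity of $h$ gives
\begin{align*}
h_0(w)-t\,a(w)\leq h_t(w)
&\leq t\,h_1(y)+(1-t)\,h_0\Big(w-\frac t{1-t}(y-w)\Big)\\
&=t\,h_1(y)+(1-t)\,h_0(w)-t\,\nabla h_0(w)^T(y-w)+o(t).
\end{align*}
Subtract $(1-t)h_0(w)$, divide by $t$, and let $t\to0$. This proves the claim, so $\tilde h_1\leq\min(h_0,h_1)$.

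For a ball $\mathcal B$, the function $\psi(t)=\log\int_{\mathcal B}e^{-\tilde h_t}dy$ is concave by Pr\'ekopa's theorem. Also $\tilde h_0=h_0$ almost everywhere. Hence
\[
\psi(1)-\psi(0)\leq\frac{\psi(t)-\psi(0)}t
\leq\frac1t\log\frac{\int_{\mathcal B}e^{ta}e^{-h_0}dy}{\int_{\mathcal B}e^{-h_0}dy}
\;\longrightarrow\;\frac{\int_{\mathcal B}a\,e^{-h_0}dy}{\int_{\mathcal B}e^{-h_0}dy}
\qquad(t\to0).
\]
The limit holds because $a$ is bounded on $\mathcal B$. Now let $\mathcal B$ increase to $\R^n$.
\end{proof}

Let $1\leq K\leq M\leq\infty$ and $\xi\geq0$. Apply Lemma~\ref{lem:mass} to
\[
h(y,t)=G\big(y,\beta_M+t(\beta_K-\beta_M)\big)+t\xi+\text{constant},
\]
where the constant makes $e^{-h_0}$ the $y$-marginal of $\pi_M$. By Lemma~\ref{lem:convex}, we may take $a=(\frac12(\beta_K-\beta_M)s-\xi)_+$. The result is
\begin{equation}
\label{eq:key}
\log\int\exp\big((g_M-g_K-\xi)_+\big)\,\pi_M\,dx
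\leq\int\Big(\frac{\beta_K-\beta_M}2\,s-\xi\Big)_+\pi_M\,dx.
\end{equation}
In this appendix we need only $\xi=0$.

\paragraph{Proof of \eqref{eq:upper}.}
We have $\Ez f=g$ and $\cpost/c_M=\int e^{g_M-g_1}\pi_M\,dx$. So, for any misfit,
\begin{equation}
\label{eq:identity}
\KL{\pi_M}{\post}=\int(g-g_M)\,\pi_M\,dx+\log\int e^{g_M-g_1}\pi_M\,dx.
\end{equation}
By \eqref{eq:slope}, the first term is at most $\beta_MV_M/2$. By \eqref{eq:key} with $K=1$, the second is at most $(\beta_1-\beta_M)V_M/2$. These add up to $V_M/(2\kappa)$.

For positive densities $p,q,q'$, Jensen's inequality under $p$ gives $\int\sqrt{qq'}\,dx\geq\exp(-\frac12\KL pq-\frac12\KL p{q'})$. Hence
\begin{equation}
\label{eq:three}
2H^2(q,q')\leq\KL pq+\KL p{q'}.
\end{equation}
Taking $q=\post$ and $p=q'=\pi_M$ gives the first inequality in \eqref{eq:upper}.

\paragraph{Proof of \eqref{eq:upperhat}.}
We have $\KL\pi{\hat\pi}=\int(\hat g-g)\,\pi\,dx+\log(\hat c/c_\infty)$. The first term has mean zero, and $\E\,\hat c=c_M$ by \eqref{eq:unbiased}. Use Jensen's inequality, and then \eqref{eq:key} with $(M,K)$ replaced by $(\infty,M)$:
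\[
\E\,\KL\pi{\hat\pi}\leq\log\frac{c_M}{c_\infty}
=\log\int e^{g-g_M}\pi\,dx\leq\frac{\beta_MV_\infty}2\leq\frac{V_\infty}{2\kappa M}.
\]
The last step holds because $M-\theta\geq\kappa M$. Now apply \eqref{eq:three} with $p=\pi$, $q=\post$, and $q'=\hat\pi$, and use \eqref{eq:upper} with $M=\infty$.

\paragraph{Proof of \eqref{eq:lower}.}
Jensen's inequality in \eqref{eq:identity} gives $\KL{\pi_M}{\post}\geq\int(g-g_1)\,\pi_M\,dx$. For almost every $y$, the Clark--Ocone formula applies to $F=f(y,\cdot)$. The concavity hypothesis gives
\[
F(B_1+I_v)\leq F(B_1)+\nabla F(B_1)^TI_v+\frac{\bar\kappa-1}2\,|v|^2.
\]
Insert the drift $v=-u/\bar\kappa$ in \eqref{eq:bd} with $M=1$. By \eqref{eq:co},
\[
g_1\leq g-\frac s{\bar\kappa}+\frac{\bar\kappa}2\,\frac s{\bar\kappa^2}=g-\frac s{2\bar\kappa}.
\]
Integrating against $\pi_M$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:pert}}
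\label{app:pert}

A superscript $0$ marks quantities built from $f^0$. We have $f^0\geq-\omega$, and \eqref{eq:key} is unchanged when a constant is added to the misfit. So \eqref{eq:key} holds for $f^0$. We first compare the conditional variances of $f^0$ and $f$.

\begin{lemma}
\label{lem:var}
For almost every $y$, we have $s^0(y)\leq8\omega+9e^{9\omega}s(y)$.
\end{lemma}

\begin{proof}
Fix $y$ such that the Clark--Ocone formula applies to $F=f^0(y,\cdot)$, and let $u$ be the corresponding drift. Put $\phi=f(y,\cdot)-g(y)$ and $A_t=\int_0^t\|u_{t'}\|^2dt'$. Then $\E A_1=s^0<\infty$ and $\E\,\phi(B_1)^2=s$. For $j\geq0$, define
\[
t_j=\min\big(1,\ \inf\{t:A_t\geq9\omega j\}\big),\qquad E_j=\{t_j<1\},\qquad p_j=\mathbb P(E_j).
\]
Since $A_1\geq9\omega j$ on $E_j$, we have
\begin{equation}
\label{eq:pj}
\sum_{j\geq1}p_j\leq\frac{s^0}{9\omega},\qquad p_j\leq\frac{s^0}{9\omega j}\quad(j\geq1).
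\end{equation}

Fix $j$, and let $v$ equal $u$ on $(t_j,t_{j+1}]$ and zero elsewhere. Then $|v|^2\leq9\omega$, and $v=0$ off $E_j$. We have
\begin{equation}
\label{eq:block}
\tfrac12\E|v|^2\leq\E\big[F(B_1+I_v)-F(B_1)\big]
\leq\E\Big[\mathbf 1_{E_j}\big(\omega+|\phi(B_1+I_v)|+|\phi(B_1)|\big)\Big].
\end{equation}
The first inequality follows from the convexity of $F+\frac12\|z\|^2$ and \eqref{eq:co}. The second follows from $0\leq f-f^0\leq\omega$.

Let $\mathcal E_\pm=\exp(\pm\int_0^1v_t^TdB_t-\frac12|v|^2)$. Both variables have mean one, since $|v|$ is bounded. By Girsanov's theorem, $\E[\phi(B_1+I_v)^2\,\mathcal E_-]=s$. Moreover, $1/\mathcal E_-\leq e^{9\omega}\mathcal E_+$. Since $\mathcal E_+=1$ off $E_j$, we also have $\E[\mathbf 1_{E_j}\mathcal E_+]=p_j$. The Cauchy--Schwarz inequality gives
\[
\E\big[\mathbf 1_{E_j}|\phi(B_1+I_v)|\big]\leq(e^{9\omega}p_js)^{1/2},
\qquad
\E\big[\mathbf 1_{E_j}|\phi(B_1)|\big]\leq(p_js)^{1/2}.
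\]
Thus \eqref{eq:block} implies
\[
\E\big[A_{t_{j+1}}-A_{t_j}\big]=\E|v|^2\leq2\omega p_j+4(e^{9\omega}p_js)^{1/2}\leq4\omega p_j+\frac2\omega\,e^{9\omega}s.
\]
Let $N=\lceil\omega\rceil\leq2\omega$. Sum over $0\leq j<N$ and use \eqref{eq:pj} to get
\begin{equation}
\label{eq:early}
\E A_{t_N}\leq4\omega+\tfrac49s^0+4e^{9\omega}s.
\end{equation}

For the remaining time, note that $|F-g(y)+\omega/2|\leq|\phi|+\omega/2$. A conditional variance is at most the conditional second moment about any constant. So the It\^o isometry and \eqref{eq:pj} give
\begin{equation}
\label{eq:late}
\E\big[A_1-A_{t_N}\big]=\E\big[\mathbf 1_{E_N}\operatorname{Var}(F(B_1)\,|\,\mathcal F_{t_N})\big]
\leq2s+\frac{\omega^2}2\,p_N\leq2s+\frac{s^0}{18}.
\end{equation}
Adding \eqref{eq:early} and \eqref{eq:late} yields $s^0\leq4\omega+\frac12s^0+(4e^{9\omega}+2)s$, and the lemma follows.
\end{proof}

We now prove the theorem. For every $M$ we have $0\leq g_M-g_M^0\leq\omega$. Hence $e^{-\omega}\leq\pi_M/\pi_M^0\leq e^\omega$. Put
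\[
\Delta=g_M-g_1,\qquad \Delta^0=g_M^0-g_1^0,\qquad \xi=4\omega/\kappa.
\]
Then $0\leq\Delta\leq\Delta^0+\omega$. Apply \eqref{eq:key} to $f^0$ with $K=1$, and use Lemma~\ref{lem:var}:
\begin{equation}
\label{eq:S}
\log\int e^{(\Delta^0-\xi)_+}\pi_M^0\,dx
\leq\int\Big(\frac{s^0}{2\kappa}-\xi\Big)_+\pi_M^0\,dx
\leq\frac9{2\kappa}\,e^{10\omega}\,\tau_M=:S.
\end{equation}
Considering the cases $\Delta\leq\xi+\omega$ and $\Delta>\xi+\omega$ separately, we find
\[
e^\Delta\leq1+e^{\xi+\omega}\Delta+e^{\xi+\omega}\big(e^{(\Delta^0-\xi)_+}-1\big).
\]
Integrate against $\pi_M$. In the last term, use $\pi_M\leq e^\omega\pi_M^0$ and \eqref{eq:S}. This gives
\[
\int e^\Delta\pi_M\,dx\leq1+e^{\xi+\omega}\int\Delta\,\pi_M\,dx+e^{\xi+2\omega}(e^S-1).
\]
For $a,S\geq0$ and $b\geq1$, we have $1+a+b(e^S-1)\leq a+e^{bS}\leq e^{a+bS}$. Since $g-g_M\geq0$, the identity \eqref{eq:identity} now yields
\begin{equation}
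\label{eq:almost}
\KL{\pi_M}{\post}\leq e^{\xi+\omega}\int(g-g_1)\,\pi_M\,dx+e^{\xi+2\omega}S.
\end{equation}

It remains to bound $g-g_1$. For fixed $y$, the negative logarithm of $q=\post(\cdot|y)$ is a $\kappa$-strongly convex function plus a function with values in $[0,\omega]$. The Bakry--\'Emery criterion and the Holley--Stroock perturbation theorem~\cite[Chapter 5]{BGL} give the logarithmic Sobolev inequality
\[
\KL pq\leq\frac{e^\omega}{2\kappa}\int\Big\|\nabla_z\log\frac pq\Big\|^2p\,dz.
\]
For $p=\rho(z)$ we have $\log(p/q)=f-g_1$, so the inequality reads $g-g_1\leq e^\omega r/(2\kappa)$. Substituting in \eqref{eq:almost}, we obtain
\[
\KL{\pi_M}{\post}\leq\frac{e^{4\omega/\kappa}}{2\kappa}\big(e^{2\omega}+9e^{12\omega}\big)\,\tau_M
\leq\frac5\kappa\,e^{16\omega/\kappa}\,\tau_M.
\]
The Hellinger bound follows from \eqref{eq:three}. \qed

\end{document}
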